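\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{\bf Exact Inference with Many Parameters in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact inference requires the largest error probability of a procedure over the whole parameter space. We show that this probability can be found within any fixed accuracy by a deterministic algorithm whose running time is polynomial in both the sample size and the number of parameters. The result holds for multinomial and stratified sampling, for any fixed number of stages, and for every procedure based on threshold comparisons of a fixed number of statistics which are sums over categories or strata and are recorded to finite precision. No smoothness or large-sample condition is imposed. The applications include confidence coefficients of simultaneous intervals, unconditional $p$-values for contingency tables with many columns, and Buehler's confidence limits. For simultaneous intervals for multinomial proportions, we also prove a reduction to finitely many parametric values, and we obtain a running time whose exponent is only logarithmic in the inverse accuracy. For general statistics, the exponent must be a power of the inverse accuracy unless the exponential time hypothesis fails. The main tool is an inequality of Kolmogorov--Rogozin type for multinomial counts.
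\end{abstract}

\tableofcontents

\section{Introduction}

Much of exact statistical inference rests on a single computation. Given an event $E$, which may depend on the parameter $\theta\in\Theta$, one needs
\begin{equation}\label{psi}
\Psi^*=\sup_{\theta\in\Theta}\Pr\{E\mid\theta\}.
\end{equation}
If $E$ is the event that a random region misses its target, then $1-\Psi^*$ is the confidence coefficient. If $E$ is a tail event of a test statistic and $\Theta$ is the null hypothesis, then $\Psi^*$ is the unconditional $p$-value of Barnard \cite{Barnard}. Inverting such $p$-values gives the optimal confidence limits of Buehler \cite{Buehler}. Chen \cite{Chen} has turned (\ref{psi}) into a general method for designing multistage sampling schemes. A scheme is indexed by a coverage tuning parameter, the parameter is adjusted by bisection, and each trial value is certified by bounding $\Psi^*$.

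This works well when $\theta$ has few coordinates. When the number $\kappa$ of coordinates is large, the probability can still be evaluated quickly at a given $\theta$ (see, e.g., \cite{Levin}), but it need not be concave or even continuous in $\theta$, and the maximization becomes the obstacle. Simultaneous intervals for multinomial proportions illustrate the situation. Wang \cite{Wang} proposed to evaluate the coverage probability at finitely many points built from the confidence limits. Chen \cite[Section 6]{Chen} found that the argument for her key lemma is invalid, and added that the number of points is exponential in $\kappa$ in any case. His branch and bound method is rigorous, but it comes with no polynomial bound on its cost. The same difficulty is met in unconditional tests for larger tables \cite{Mehta} and in exact inference for functions of several multinomial distributions, where Monte Carlo search is used \cite{Sachs}. Work on exact multinomial tests and regions, such as \cite{Chafai,Lin,Malloy,Resin}, is mainly directed at a small number of categories.

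In this paper, we show that an exponential dependence on $\kappa$ can be avoided. Our results are outlined below.

\begin{description}
\item[(I):] For a wide class of single-stage and multistage procedures, $\Psi^*$ can be enclosed in an interval of any prescribed length $\eta$ in time polynomial in the sample size and in $\kappa$ (Theorem \ref{main}). Hence coverage tuning takes polynomial time in any dimension.

\item[(II):] The degree of the polynomial is bounded by a power of $1/\eta$. Under the exponential time hypothesis, a power is necessary (Theorem \ref{hard}).

\item[(III):] Both issues raised by Chen about simultaneous intervals can be resolved. A reduction to finitely many points is valid (Theorem \ref{finite}), and the minimum over these points can be approximated with a degree of order $\ln(1/\eta)$ (Theorem \ref{simul}).

\item[(IV):] If all categories are treated alike, there is a nearly least favorable parameter with only logarithmically many distinct coordinates (Corollary \ref{few}).
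\end{description}

These are results on computational complexity. The degrees of our polynomials are large, and we do not claim that the algorithms are ready for routine use.

Our methods have several sources. The approximation of an arbitrary sum of independent variables by a compound Poisson law goes back to Kolmogorov \cite{Kolmogorov}, and we use it in the operator form of Le Cam \cite{LeCam}. Dynamic programming over additive summaries of distributions is used by Daskalakis and Papadimitriou \cite{DP} and by Li and Yuan \cite{LY}. The proof of Theorem \ref{simul} uses moment matching and Fourier inversion as in \cite{DP,DKS}. The closest algorithmic results known to us concern the stochastic knapsack problem, in which the summands are independent. They relax the threshold by a constant factor \cite{LY}, or restrict the distributions \cite{De}, or replace a probability $\alpha$ by one of order $\sqrt\alpha$ \cite{DKW}. We keep the threshold and allow arbitrary distributions on integers of polynomial size. We must also deal with the dependence among multinomial counts. Conditioning on the sample size can remove nearly all the variability of a statistic, so approximations for independent counts do not carry over directly. Theorem \ref{conc} is designed for this purpose.

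Section 2 contains the general theory, Section 3 treats multinomial proportions, and Section 4 concludes. All proofs are collected in the appendices.

We use the following notations. The letters $c$ and $C$ denote computable positive constants, which may change from place to place and depend only on the fixed integers $s$ and $d$ of Section 2.1. The indicator of an event is $\I\{\cdot\}$. For a random vector $\xi$, we write $\wt\xi=\xi-\xi'$, where $\xi'$ is an independent copy, and we define the \emph{dispersion}
\[
D(\xi)=\min_a\E\min\{|\xi-a|^2,1\}.
\]
Then $D(\xi)\le\E\min\{|\wt\xi|^2,1\}\le4D(\xi)$, and the dispersion of a vector is at most the sum of the dispersions of its coordinates. For a set $A$ of indices, we write $X_A=\sum_{i\in A}X_i$, $p_A=\sum_{i\in A}p_i$, and so on. The subscript $+$ denotes the sum over all indices. Running times count arithmetic operations. The accuracy $\eta$ lies in $(0,\frac14]$.

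\section{General Theory}

\subsection{Decomposable Procedures}

Let $\theta=(\theta_1,\ldots,\theta_\kappa)$, where $\kappa\ge2$ and $\theta_i$ belongs to a finite set $\Theta_i$. Continuous parameters are treated in Corollary \ref{cont}. We consider two models for the data $(X_1,\ldots,X_\kappa)$.

\begin{description}
\item[Model I (independent strata):] The $X_i$ are independent and take finitely many values. The law of $X_i$ is determined by $\theta_i$ and is given by a table.

\item[Model II (multinomial samples):] Each $\theta_i$ specifies a number $p_i\in\{0,\frac1M,\ldots,1\}$, and $\sum_ip_i=1$. Different elements of $\Theta_i$ may specify the same number. There are $s$ independent multinomial samples of sizes $n_1,\ldots,n_s$ with cell probabilities $p_1,\ldots,p_\kappa$. The vector $X_i=(X_{i1},\ldots,X_{is})$ lists the counts of category $i$, and we put $\mathbf n=(n_1,\ldots,n_s)$.
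\end{description}
For a multistage scheme, the data comprise the observations of all stages, whether or not a stage is reached.

A \emph{decomposable statistic} is a sum $T=\sum_it_i(X_i,\theta_i)$, where the $t_i$ are arbitrary integer-valued functions given by tables. An event $E$ is \emph{decomposable of order $d$} if it is a given Boolean function of the events $\{T_1>0\},\ldots,\{T_d>0\}$ for $d$ such statistics. The parameter space $\Theta$ may be restricted by requiring $\sum_ig_i(\theta_i)$ to lie in a given set, where $g_i:\Theta_i\to\Z^d$. We assume that $\Theta$ is not empty.

The \emph{size} $N$ of the problem is a common upper bound for $\kappa$, $M$, the $n_\ell$, the cardinalities of the $\Theta_i$ and of the ranges of the $X_i$, the absolute values of the entries of the $t_i$ and $g_i$, and $1/\eta$.

\subsection{Computation of the Largest Error Probability}

Our main result is as follows.

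\begin{theorem}\label{main}
Fix $s$ and $d$. In either model, there is a deterministic algorithm which, given a decomposable event $E$ of order $d$ and an accuracy $\eta$, finds a point $\wh\theta\in\Theta$ and the number $\wh\Psi=\Pr\{E\mid\wh\theta\}$ such that
\[
\wh\Psi\le\Psi^*\le\wh\Psi+\eta .
\]
Its running time is at most $N^{(1/\eta)^C}$. In particular, the exponent does not depend on $\kappa$, on the sample sizes, or on the statistics.
\end{theorem}

The proof is in Appendix \ref{pfmain}. The next result passes from the grid to the whole simplex.

\begin{corollary}\label{cont}
In Model II, let $\theta_i=p_i$ range over $[0,1]$. Suppose that all the functions $t_i(x,\cdot)$ and $g_i$ are constant on the open intervals between consecutive multiples of $1/M$, as is the case when they do not depend on $p_i$. Then the conclusion of Theorem \ref{main} holds.
\end{corollary}

This is proved at the end of Appendix \ref{pfmain}. A real-valued statistic is brought to the required form by rounding and rescaling its terms. For a tail event, one may round in the direction that enlarges $E$. Then $\wh\Psi+\eta$ remains a valid upper bound for the original statistic, and the rounding of the values shifts the threshold by as small an inverse polynomial as desired. Subject to such discretization, the following problems are covered.

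(i) \emph{Multistage simultaneous intervals.} The number of intervals which miss their targets at a given stage is decomposable. So is the number of intervals which are still too wide, or which fail the inclusion requirement of \cite{Chen}. If a scheme with $s$ stages stops when the latter number vanishes, its failure of coverage is decomposable of order $2s$.

(ii) \emph{Confidence regions and functionals.} The Pearson, likelihood ratio and $\ell_1$ distances between the observed and true proportions are decomposable. So is the error of the plug-in estimator of $\sum_ih_i(p_i)$, for example of the entropy.

(iii) \emph{Unconditional tests.} The Pearson and likelihood ratio statistics for homogeneity of an $s\times\kappa$ table are sums over columns. There are $\kappa-1$ nuisance parameters. With $E$ the event that the statistic reaches its observed value, $\wh\Psi+\eta$ is a valid $p$-value.

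(iv) \emph{Buehler limits.} Consider a weighted sum of binomial proportions, or the total of a stratified finite population, with the outcomes ordered by a decomposable estimator. Maximizing the tail probability under a constraint on $\sum_ig_i(\theta_i)$, for each value of the constraint, gives a valid confidence limit lying between the Buehler limits of levels $1-\delta$ and $1-\delta+\eta$.

For coverage tuning at level $1-\delta$, we accept a trial value of the tuning parameter when $\wh\Psi+\eta\le\delta$. An accepted scheme has confidence coefficient at least $1-\delta$. For a rejected scheme, the algorithm exhibits a point at which the coverage probability is below $1-\delta+\eta$.

\subsection{Concentration of Decomposable Statistics}

The proof of Theorem \ref{main} replaces $\I\{T>0\}$ by a smooth function of $T/r$. The scale $r$ must be small enough for this to change the probability little, and large enough for the summands to have bounded total dispersion. For independent summands, the Kolmogorov--Rogozin inequality provides such a scale. For multinomial counts it does not, since adding $\beta\cdot x$ to every $t_i$ can increase the dispersions greatly while changing $T$ only by a constant. We show that this is the only obstruction.

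\begin{theorem}\label{conc}
In Model II, fix the parameter, and let $T=\sum_it_i(X_i)$, where $t_i:\Z^s\to[-R,R]$ and $R\ge1$. Let $X_i^\circ$ have independent Poisson coordinates with means $n_1p_i,\ldots,n_sp_i$. For every $K\ge1$, there exist $r\in[1,2R\sqrt\kappa]$ and $\beta\in[-R\sqrt\kappa,R\sqrt\kappa]^s$ such that the following statements hold.

(I) $\displaystyle\sum_iD\Big(\frac{t_i(X_i^\circ)-\beta\cdot X_i^\circ}{r}\Big)\le CK^2$.

(II) Either $r=1$, or $\Pr\{y\le T\le y+r\}\le CK^{-1/3}$ for every $y$.
\end{theorem}

The proof is in Appendix \ref{pfconc}. The constants are uniform in the number of categories, the cell probabilities and the sample sizes.

\subsection{Limits of Computation}

The form of Theorem \ref{main} cannot be essentially improved.

\begin{theorem}\label{hard}
(I) Let $d=s=1$, in either model. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $\Psi^*$ within $\eta$ in time bounded by a fixed power of $N$. Under the exponential time hypothesis, none does so in time $h(\eta)N^{o(\eta^{-1/12})}$, whatever the computable function $h$.

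(II) In Model I with $\eta=\frac14$, the problem is NP-hard if $d$ is allowed to grow. It is also NP-hard for $d=2$ if the values of the $t_i$ may be exponentially large.
\end{theorem}

The proof is in Appendix \ref{pfhard}.

\section{Estimation of Multinomial Proportions}

Let $X=(X_1,\ldots,X_\kappa)$ be multinomial with parameters $n$ and $p$. Consider simultaneous intervals $[L_i(X_i),U_i(X_i)]$, where $L_i$ and $U_i$ are nondecreasing. This is the setting of \cite[Section 6]{Chen}. For $y\in[0,1]$, the set $W_i(y)=\{0\le x\le n:L_i(x)\le y\le U_i(x)\}$ is an interval of integers, and the coverage probability is
\[
P(p)=\Pr\{X_i\in W_i(p_i),\ i=1,\ldots,\kappa\mid p\}.
\]

\subsection{Reduction to Finitely Many Parametric Values}

Let $\mathcal E_i$ consist of $0$, $1$ and the values of $L_i$ and $U_i$ in $[0,1]$. The set $W_i(y)$ changes only at points of $\mathcal E_i$. For $e=-1,0,1$, let $W_i(y,e)$ be its value just to the left of $y$, at $y$, and just to the right of $y$, respectively. Call a sign vector $(e_1,\ldots,e_\kappa)$ \emph{feasible at $p$} if it is the sign vector of $p'-p$ for some $p'$ in the simplex.

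\begin{theorem}\label{finite}
(I) For any intervals of integers $W_1,\ldots,W_\kappa$, the probability $\Pr\{X_i\in W_i\text{ for all }i\mid p\}$ is log-concave in $p$. In particular, it is unimodal along every line segment.

(II) The confidence coefficient $\inf_pP(p)$ is the minimum of
\begin{equation}\label{vertex}
\Pr\{X_i\in W_i(p_i,e_i),\ i=1,\ldots,\kappa\mid p\}
\end{equation}
over the finitely many pairs $(p,e)$ such that $p_i\in\mathcal E_i$ for all but at most one $i$, and $e$ is feasible at $p$.
\end{theorem}

The proof is in Appendix \ref{pffinite}. Statement (I) is a direct application of the theory of Br\"and\'en and Huh \cite{BH}. Statement (II) shows that a reduction of the kind proposed by Wang is valid, with one-sided limits taken into account.

\subsection{Computation of the Confidence Coefficient}

The set in Theorem \ref{finite} is still exponentially large. Corollary \ref{cont} applies to it, but log-concavity permits a much faster algorithm than Theorem \ref{hard} allows in general.

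\begin{theorem}\label{simul}
Suppose that the confidence limits are multiples of $1/M$, and let $N=\max\{n,\kappa,M,1/\eta\}$. There is a deterministic algorithm which computes a number $\wh P$ satisfying
\[
\wh P-\eta\le\inf_pP(p)\le\wh P
\]
in time $N^{C\ln(1/\eta)}$. The same holds, with arbitrary nondecreasing limits, for sampling without replacement from a population of size $M>n$.
\end{theorem}

The proof is in Appendix \ref{pfsimul}. The assumption on the limits says that they are reported to finitely many decimal places. It can be enforced by rounding them outward.

\subsection{Least Favorable Parametric Values}

The proofs also give information about the point at which a procedure performs worst.

\begin{corollary}\label{few}
Suppose that the sets $\Theta_i$ and all the tables are the same for every $i$. In Theorem \ref{main}, there is a point $\theta\in\Theta$ with $\Pr\{E\mid\theta\}\ge\Psi^*-\eta$ whose coordinates take at most $(1/\eta)^C\ln N$ distinct values. In Theorem \ref{simul}, if the limits are the same for every $i$, a value of (\ref{vertex}) within $\eta$ of the confidence coefficient is obtained at a point $p$ with at most $C\ln(1/\eta)\ln N$ distinct coordinates.
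\end{corollary}

The proof is in Appendix \ref{pffew}.

\section{Conclusion}

We have shown that the exact error rate of a decomposable procedure can be certified, to any fixed accuracy, in time polynomial in the number of parameters. For simultaneous intervals for multinomial proportions, we have supplied both the missing reduction and a way around the exponential number of points. We do not know whether the degree in Theorem \ref{simul} can be made independent of $\eta$. Practical versions of the algorithms remain to be developed.

\appendix

\section{Preliminary Results}

\subsection{Poisson Representation}

In Model II, the counts have the law of the independent vectors $X_i^\circ$ conditioned on $X_+^\circ=\mathbf n$. In Appendices \ref{pfconc} and \ref{pfmain}, we drop the superscript and take the $X_i$ to be these independent Poisson vectors, with the conditioning shown explicitly. Tables are extended by zero to counts exceeding the sample sizes. Put $Q(x)=\prod_\ell(1+n_\ell x)^{-1/2}$. For any set $A$ of categories,
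\begin{equation}\label{pois}
\Pr\{X_+=\mathbf n\}\ge cQ(1),\quad
\max_k\Pr\{X_A=k\}\le CQ(p_A),\quad
\sum_k\Pr\{X_A=k\}^{1/2}\le CQ(p_A)^{-1/2}.
\end{equation}
The first two bounds follow from Stirling's formula. The third follows in each coordinate from the Cauchy--Schwarz inequality with weights $1+(k-\lambda)^2/(1+\lambda)$, where $\lambda$ is the mean. Also, $Q(x/6)\le CQ(x)$.

\subsection{Plans and Signatures}

A \emph{plan} specifies, for every $i$, a subset of $\Theta_i$ whose elements are said to be \emph{allowed}. It assigns to each allowed element a \emph{signature} in $[-N^C,N^C]^m$. A coordinate is \emph{fixed} if only one of its values is allowed. Two points with allowed coordinates \emph{match} if their sums of signatures differ by at most $N^{-C_0}$ in each entry. Here $C_0$ is a constant, chosen as large as the context requires.

\begin{lemma}\label{dp}
Given a plan, one can list in time $N^{C(m+1)}$ a subset of $\Theta$ containing a match for every allowed point of $\Theta$.
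\end{lemma}

\begin{proof}
Round each entry of each signature to a multiple of $N^{-C_0}/(2\kappa)$. Append $g_i(\theta_i)$ and, in Model II, $Mp_i$. The partial sums of these vectors take at most $N^{C(m+1)}$ values. For $i=1,\ldots,\kappa$ in turn, store one choice of $(\theta_1,\ldots,\theta_i)$ for each attainable partial sum, by extending the choices stored at the preceding step. Finally, retain the points of $\Theta$. Membership in $\Theta$ depends only on the appended sums.
\end{proof}

For a given $\theta$, the probability $\Pr\{E\mid\theta\}$ is computed in time $N^C$ by convolving the joint laws of the counts and the terms of the statistics. Our algorithms run through a family of plans, evaluate every point listed by Lemma \ref{dp}, and return the best one. It thus suffices to show that an optimal point is allowed by some plan under which all its matches are nearly optimal.

Signatures and dispersions are needed only to accuracy $N^{-C}$. Hence Poisson series can be truncated, and the minimizing center in the definition of $D$ can be found by a grid search.

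\subsection{Approximation of Independent Sums}

\begin{lemma}\label{approx}
Let $m\le s+d$. Let $F:\R^m\to\R$ and its derivatives up to order four be bounded by $C$. Suppose that $\partial_jF(x)=0$ unless $x_j$ lies in an interval $I_j\subseteq[-N^C,N^C]$ of length two. Let $\xi_i\in\R^m$ be independent random vectors, with laws determined by the $\theta_i$, such that $\E|\xi_i|\le N^C$. Let $0<\alpha\le\frac14$, $\Lambda\ge1$ and $\Lambda/\alpha\le N^C$.

Then there is an explicit family of at most $N^{C\Lambda^2/\alpha}$ plans, with signatures of length at most $(C\Lambda/\alpha)^m$, with the following property. Every $\theta$ for which $\sum_iD(\xi_i)\le\Lambda$ is allowed by a plan under which each match $\theta'$ satisfies
\[
\sup_x\big|\E_\theta F(x+\xi_+)-\E_{\theta'}F(x+\xi_+)\big|\le C\alpha .
\]
\end{lemma}

\begin{proof}
Consider one law $\xi_i$. Let $D_i=D(\xi_i)$ be attained at $a_i$, and put
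\[
B_i=\{|\xi_i-a_i|>1\},\qquad b_i=a_i+\E[(\xi_i-a_i)\I\{B_i^c\}],\qquad \zeta_i=\xi_i-b_i .
\]
Then $\Pr\{B_i\}\le D_i$, $|\E[\zeta_i\I\{B_i^c\}]|\le D_i$, $\E[|\zeta_i|^2\I\{B_i^c\}]\le4D_i$, and $|\zeta_i|\le2$ on $B_i^c$. Define the operator $A_iG(x)=\E G(x+\zeta_i)-G(x)$. By Taylor's formula, $\|A_iG\|_\infty\le CD_i\|G\|_{C^2}$. Since $A_i$ commutes with differentiation,
\begin{equation}\label{square}
\|A_i^2F\|_\infty\le CD_i^2 .
\end{equation}
Applying the same argument to $\partial_jF$, separately on $B_i^c$ and on $B_i$, gives
\begin{equation}\label{var}
|\partial_jA_iF(x)|\le v_{ij}(x_j),\qquad
v_{ij}(y)=CD_i\,\I\{\mathrm{dist}(y,I_j)\le2\}+C\Pr\{B_i,\ y+\zeta_{ij}\in I_j\}.
\end{equation}
Both $\sup v_{ij}$ and $\int v_{ij}$ are at most $CD_i$.

A plan is determined by two choices. First, it fixes at most $\Lambda^2/\alpha$ coordinates, and for the remaining, free coordinates it allows the values with $D_i\le\alpha/\Lambda$. For these values $|b_i|\le N^C$. Second, on each of the $m$ axes it selects at most $C\Lambda/\alpha$ points among the multiples of $N^{-C}$ in $[-N^C,N^C]$. These points cut the axis into cells, two of which are unbounded. The signature of a value of a free coordinate consists of $D_i$, $b_i$, the values of $A_iF$ on the product grid, and the integrals of each $v_{ij}$ over the cells of axis $j$. The number of plans and the length of the signatures are as stated.

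Given $\theta$, fix the coordinates with $D_i>\alpha/\Lambda$. From now on, sums and products run over the free coordinates. Choose the grid so that $\sum_iv_{ij}$ has integral at most $\alpha$ on every cell. This is possible because this function and its integral are bounded by $C\Lambda$, and its integral outside $[-N^C,N^C]$ is at most $\alpha$ by Markov's inequality.

Let $A=\sum_iA_i$, and let $A'$ be the corresponding operator for a match $\theta'$. On the grid, $AF$ and $A'F$ differ by at most $\alpha$. By (\ref{var}), each of them changes by at most $2m\alpha$ when a point is moved, one coordinate at a time, to a grid point at a corner of its product cell. Hence $\|AF-A'F\|_\infty\le C\alpha$.

The operators $I+A_i$, $e^{tA_i}$, $e^{tA}$ and $e^{tA'}$, for $t\ge0$, are convolutions with probability measures. They commute and do not increase the supremum norm. From $e^{A_i}-I-A_i=\int_0^1(1-t)e^{tA_i}A_i^2\,dt$ and (\ref{square}), a telescoping sum gives
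\[
\Big\|\prod_i(I+A_i)F-e^AF\Big\|_\infty\le C\sum_iD_i^2\le C\alpha .
\]
The same holds for $\theta'$, whose free dispersions sum to at most $\Lambda+1$. Moreover,
\[
\|e^AF-e^{A'}F\|_\infty=\Big\|\int_0^1e^{tA}e^{(1-t)A'}(A-A')F\,dt\Big\|_\infty\le C\alpha .
\]
Now $\prod_i(I+A_i)F(x)=\E F(x+\sum_i\zeta_i)$, and the sums of the $b_i$ for $\theta$ and $\theta'$ differ by at most $C\alpha$. Averaging over the fixed coordinates, which are common to both points, completes the proof.
\end{proof}

\subsection{Log-concave Distributions}

\begin{lemma}\label{lc}
Let $Y$ have a log-concave mass function on an interval of integers, with mean $\mu$, variance $\sigma^2$ and characteristic function $\varphi$.

(I) For $|t|\le\pi$, we have $|\varphi(t)|\le\exp(-c\min\{\sigma^2t^2,1\})$ and $|\varphi(t)|\le C/(\sigma|t|)$.

(II) There is a constant $c_1>0$ such that $\ln\E e^{\ii z(Y-\mu)}$ is analytic and bounded in modulus by $C\sigma^2|z|^2$ on the complex disc $|z|\le\min\{7,c_1/\sigma\}$.
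\end{lemma}

\begin{proof}
Place a mode at zero and let $m$ be its mass. It is known \cite{BMM} that $c/(1+\sigma)\le m\le C/(1+\sigma)$. The mass at distance $\lceil2/m\rceil$ from zero is at most $m/2$, and the mass at distance one is at most $1-m$. Log-concavity therefore gives
\begin{equation}\label{tails}
\Pr\{Y=j\}\le Cm\,e^{-cm|j|},\qquad \Pr\{Y=j\}\le m\Big(\frac{1-m}{m}\Big)^{|j|}.
\end{equation}
Also, $1-m\le\Pr\{\wt Y\ne0\}\le2\sigma^2$. Use the second bound in (\ref{tails}) when $\sigma$ is below a small constant, and the first otherwise. For small $c_1$, this gives $\E[(Y-\mu)^2e^{|z||Y-\mu|}]\le C\sigma^2$ on the disc. Thus $|\E e^{\ii z(Y-\mu)}-1|\le C\sigma^2|z|^2\le\frac12$, which proves (II).

The same bounds give $\E[\wt Y^2\I\{|t\wt Y|\le\pi\}]\ge\sigma^2$ for $|t|\le\min\{\pi,c_1/\sigma\}$. In this range, therefore, $1-|\varphi(t)|^2=\E[1-\cos t\wt Y]\ge c\sigma^2t^2$.

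Suppose instead that $c_1/\sigma\le|t|\le\pi$. Then $\sigma\ge c_1/\pi$, so the second bound in (\ref{tails}) implies $m\le1-c$. The law of $Y$ is a mixture of uniform laws on the level sets of its mass function, and the sets with at most $x$ points have total weight at most $xm$. Hence the sets with at least $\max\{2,c\sigma\}$ points have weight bounded away from zero. The uniform law on such an interval has a characteristic function of modulus at most $1-c$ at $t$. This proves the first bound in (I). The second follows from summation by parts, which gives $|1-e^{\ii t}|\,|\varphi(t)|\le2m$.
\end{proof}

\section{Proof of Theorem \ref{conc}}\label{pfconc}

Put $Y_i=t_i(X_i)$ and $\varphi_i(t,u)=\E\exp(\ii t\cdot X_i+\ii uY_i)$, for $t$ in the torus $(\R/2\pi\Z)^s$ and $u\in\R$. For a set $A$ of categories, let $\varphi_A=\prod_{i\in A}\varphi_i$ and
\[
\|(t,u)\|_A^2=\sum_{i\in A}\big(1-|\varphi_i(t,u)|^2\big)=\frac12\sum_{i\in A}\E\big|1-e^{\ii t\cdot\wt X_i+\ii u\wt Y_i}\big|^2,\qquad
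G_A(u)=\min_t\|(t,u)\|_A .
\]
We omit $A$ when it contains all categories. The functions $\|\cdot\|_A$ and $G_A$ are continuous, even and subadditive, and $|\varphi_A(t,u)|^2\le\exp(-G_A(u)^2)$. Moreover,
\begin{equation}\label{tzero}
\|(t,0)\|_A^2=\sum_{i\in A}\big(1-e^{-2p_iv(t)}\big),\qquad v(t)=\sum_\ell n_\ell(1-\cos t_\ell).
\end{equation}

Number the categories so that $p_1\ge p_2\ge\cdots$, and deal the categories $3,4,\ldots$ in rotation into five piles $P_1,\ldots,P_5$. The masses of any two piles differ by at most $p_2$. Let $S=P_1\cup P_2\cup P_3$ and $S'=P_3\cup P_4\cup P_5$. Let $u_0$ be the largest number in $(0,1]$ such that $G_S\le K$ and $G_{S'}\le K$ on $[0,u_0]$, and define $r=1/u_0$. Since $\|(0,u)\|^2\le2\kappa R^2u^2$, we have $u_0\ge u_*$, where $u_*=1/(2R\sqrt\kappa)$.

\subsection{Proof of Statement (II)}

Suppose that $r>1$. Then $G_S(u_0)=K$ or $G_{S'}(u_0)=K$. We treat the first case, the other being the same with the piles renamed.

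For $x>0$, let $\Gamma=\{|u|\le u_0:G_S(u)\le x\}$. For each integer $j$ with $0\le j\le K/(3x)$, choose $u^{(j)}\in[0,u_0]$ such that $G_S(u^{(j)})=3jx$. By subadditivity, the sets $u^{(j)}+\Gamma$ are disjoint. They lie in $[-u_0,2u_0]$, so $\Gamma$ has measure at most $9u_0x/K$. (Level sets are used in a similar way by Hal\'asz \cite{Halasz}.) Consequently,
\begin{equation}\label{level}
r\int_{-u_0}^{u_0}e^{-G_S(u)^2}du\le C/K .
\end{equation}

Let $A=\{2\}\cup P_4$, $B=A\cup S$ and $O=\{1\}\cup P_5$. Then $O$ is the complement of $B$, $p_A\ge p_B/4$, and $p_O\ge1/6$. Put
\[
a_k=\sup_y\Pr\{X_B=k,\ y\le Y_B\le y+r\}.
\]
Conditioning on the counts in $O$ and using (\ref{pois}), we obtain
\begin{equation}\label{ak}
\Pr\{y\le Y_+\le y+r\mid X_+=\mathbf n\}\le\frac{\sum_k\Pr\{X_O=\mathbf n-k\}\,a_k}{\Pr\{X_+=\mathbf n\}}\le C\sum_ka_k .
\end{equation}
Let $dt$ denote the uniform probability measure on the torus. Fourier inversion in the counts and the Fej\'er kernel in the statistic give
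\[
\sum_ka_k^2\le\Pr\{\wt X_B=0,\ |\wt Y_B|\le r\}\le Cr\int_{-u_0}^{u_0}\int|\varphi_A(t,u)|^2|\varphi_S(t,u)|^2\,dt\,du .
\]
By Parseval's identity, $\int|\varphi_A(t,u)|^2dt\le\sum_k\Pr\{X_A=k\}^2\le CQ(p_B)$ for every $u$. With (\ref{level}), this yields $\sum_ka_k^2\le CQ(p_B)/K$. Since $a_k\le\Pr\{X_B=k\}$, H\"older's inequality and (\ref{pois}) give
\[
\sum_ka_k\le\Big(\sum_ka_k^2\Big)^{1/3}\Big(\sum_ka_k^{1/2}\Big)^{2/3}\le CK^{-1/3}.
\]
Statement (II) follows from (\ref{ak}).

\subsection{Proof of Statement (I)}

The terms in (\ref{tzero}) are at most one and are nonincreasing in $i$. Hence $\|(t,0)\|^2\le5\|(t,0)\|_{P_3}^2+6$. For $u\in[0,u_0]$, let $t$ and $t'$ attain $G_S(u)$ and $G_{S'}(u)$. Then $\|(t-t',0)\|_{P_3}\le2K$, and so
\[
\|(t,u)\|\le\sqrt2+\|(t,u)\|_S+\|(t',u)\|_{S'}+\|(t-t',0)\|\le9K .
\]
We can therefore choose $t(u)$ with $\|(t(u),u)\|\le9K$ for $0\le u\le u_0$, taking $t(u)=0$ for $u\le u_*$. If $u,u'\ge0$ and $u+u'\le u_0$, then
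\begin{equation}\label{defect}
\|(t(u+u')-t(u)-t(u'),0)\|\le27K .
\end{equation}
We shall deduce that $t(u)$ is nearly linear, by a doubling argument of the type introduced by Hyers \cite{Hyers}.

The function $H(v)=\sum_i(1-e^{-2p_iv})$ is increasing and concave, with $H(0)=0$. Let $v_0=\sup\{v:H(v)\le(27K)^2\}$ and $\rho_\ell=3\sqrt{v_0/n_\ell}$, where infinite values are permitted. Write $|t_\ell|$ for the distance from zero on the circle. By (\ref{tzero}) and the inequalities $2x^2/\pi^2\le1-\cos x\le x^2/2$ on $[-\pi,\pi]$, we have the following facts.

(a) If $\|(t,0)\|\le27K$, then $|t_\ell|\le\rho_\ell$ for all $\ell$.

(b) If $|t_\ell|\le32\rho_\ell$ for all $\ell$, then $\|(t,0)\|\le CK$.

We claim that, for each $\ell$, there is $\beta_\ell$ with $|\beta_\ell|\le R\sqrt\kappa$ such that $|t_\ell(u)+\beta_\ell u|\le32\rho_\ell$ on $[0,u_0]$. Write $\rho=\rho_\ell$. If $\rho\ge1/10$, take $\beta_\ell=0$. Otherwise, define a real representative $\tau(u)$ of $t_\ell(u)$ recursively. Put $\tau(u)=0$ for $u\le u_*$, and for larger $u$ take the representative with $|\tau(u)-2\tau(u/2)|\le\rho$. It exists by (\ref{defect}) and (a). The function $\tau$ is bounded, and
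\begin{equation}\label{add}
|\tau(u+u')-\tau(u)-\tau(u')|\le\rho .
\end{equation}
Indeed, this is trivial for $u+u'\le u_*$. If it holds for $(u/2,u'/2)$, then the left side of (\ref{add}) is at most $5\rho<\pi$. By (\ref{defect}) and (a), it is then at most $\rho$.

Let $\beta_\ell=-\tau(u_0)/u_0$, $\omega(u)=\tau(u)+\beta_\ell u$, and $\omega^*=\sup|\omega|$. By (\ref{add}), we have $|\omega(u)|\le(\omega^*+\rho)/2$ for $u\le u_0/2$. Since $\omega(u_0)=0$, we also have $|\omega(u)|\le|\omega(u_0-u)|+\rho$ for $u>u_0/2$. Thus $\omega^*\le3\rho$. Taking $u=u_*$ gives $|\beta_\ell|\le3\rho/u_*\le R\sqrt\kappa$. This proves the claim.

By the claim and (b), $\|(-\beta u,u)\|\le CK$ on $[0,u_0]$. With $V_i=Y_i-\beta\cdot X_i$, this says that $\sum_i\E[1-\cos u\wt V_i]\le CK^2$. Averaging over $u\in[0,u_0]$ and using $1-\sin x/x\ge c\min\{x^2,1\}$, we get $\sum_i\E\min\{\wt V_i^2/r^2,1\}\le CK^2$. Statement (I) follows.

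\section{Proof of Theorem \ref{main}}\label{pfmain}

Let $\theta^*$ attain $\Psi^*$. We shall describe a plan which allows $\theta^*$ and under which every match $\theta'\in\Theta$ satisfies $\Pr\{E\mid\theta'\}\ge\Psi^*-C\eta$. Each choice that depends on $\theta^*$ will be made from an explicit set of at most $N^{(1/\eta)^C}$ possibilities, and the signatures will have length at most $(1/\eta)^C$. The theorem then follows from Lemma \ref{dp}, with $\eta$ replaced by $\eta/C$.

\subsection{Choice of Scales}

Write $T_j=\sum_it_{ij}(X_i,\theta_i)$ and let $K=\eta^{-3}$. In Model II, apply Theorem \ref{conc} to each $T_j$ at $\theta^*$, with $R=N$, to obtain $r_j$ and $\beta_j$. In Model I, all terms involving $\beta_j$ are omitted, and we use Esseen's form \cite{Esseen} of the Kolmogorov--Rogozin inequality: for independent $Y_i$,
\[
\sup_y\Pr\{y\le Y_+\le y+r\}\le C\Big(\sum_i\E\min\{\wt Y_i^2/r^2,1\}\Big)^{-1/2}.
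\]
We take for $r_j$ the least $r\ge1$ at which the sum in parentheses is at most $K^2$. Both statements of Theorem \ref{conc} then hold as well.

Round $r_j$ up to an integer, and round the entries of $\beta_j$ to multiples of $1/N$. This affects only the constants in the two statements, and leaves $N^C$ possible choices. For every value of $\theta_i$, define $Z_i\in\R^d$ by
\[
Z_{ij}=\frac{t_{ij}(X_i,\theta_i)-\beta_j\cdot X_i}{r_j}.
\]
At $\theta^*$ we have $\sum_iD(Z_i)\le\Lambda_1$, where $\Lambda_1=CK^2\ge1$.

Let $\psi$ be a fixed smooth nondecreasing function which is zero on $(-\infty,0]$ and one on $[1,\infty)$. For an integer $T_j$,
\[
\psi(T_j/r_j)\le\I\{T_j>0\},\qquad \psi((1-T_j)/r_j)\le\I\{T_j\le0\},
\]
with equality in both if $r_j=1$ or $|T_j|\ge r_j$. Write $\I\{E\}$ as a sum, over sign patterns, of products of these indicators. Replace each indicator by its minorant, and then replace $T_j/r_j$ by $z_j+\beta_j\cdot\mathbf n/r_j$. This defines a nonnegative function $f(z)$ satisfying the conditions of Lemma \ref{approx}.

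Put $\Phi(\theta)=\E_\theta f(Z_+)$ in Model I, and $\Phi(\theta)=\E_\theta[f(Z_+)\mid X_+=\mathbf n]$ in Model II. By statement (II) of Theorem \ref{conc},
\begin{equation}\label{sand}
\Phi(\theta)\le\Pr\{E\mid\theta\}\quad\text{for all }\theta\in\Theta,\qquad \Phi(\theta^*)\ge\Psi^*-C\eta .
\end{equation}
It remains to ensure that $|\Phi(\theta')-\Phi(\theta^*)|\le C\eta$. In Model I, this follows from Lemma \ref{approx} with $F=f$, $\xi_i=Z_i$, $\Lambda=\Lambda_1$ and $\alpha=\eta$. We now turn to Model II.

\subsection{Smoothing of the Sample Sizes}

Let $\varepsilon=\eta^2$. The plan fixes the set $H$ of coordinates of $\theta^*$ for which $D(Z_i)>\varepsilon$ or $p_i>\frac12$. There are at most $\Lambda_1/\varepsilon+1$ of them. On the complement $L$ of $H$, it allows only values with $D(Z_i)\le\varepsilon$ and $p_i\le\frac12$, and it includes $D(Z_i)$ in the signature. Thus $\theta^*$ and its matches in $\Theta$ have the same mass $q=p_L$, and they satisfy $\sum_{i\in L}D(Z_i)\le2\Lambda_1$.

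Let $\gamma=\varepsilon/\sqrt{\Lambda_1}$. We claim that, for any such point and any $\Delta\in\Z^s$ with $|\Delta_\ell|\le\gamma\sqrt{n_\ell q}$ for all $\ell$,
\begin{equation}\label{shift}
\big|\E[f(Z_+)\I\{X_+=\mathbf n+\Delta\}]-\E[f(Z_+)\I\{X_+=\mathbf n\}]\big|\le C\eta\,Q(1).
\end{equation}
We may assume that $q>0$. Split $L$ into at most $3\Lambda_1/\varepsilon$ groups, each of total dispersion at most $2\varepsilon$, and take a group of largest mass. If its mass exceeds $\frac34$, remove members one at a time until it does not. The resulting set $J$ satisfies
\[
\frac{q\varepsilon}{4\Lambda_1}\le p_J\le\frac34,\qquad \sum_{i\in J}\E\min\{|\wt Z_i|^2,1\}\le8\varepsilon .
\]
Truncating the symmetric vectors $\wt Z_i$ at length one shows that $\E\min\{|\wt Z_J|,1\}\le8\varepsilon+\sqrt{8\varepsilon}$. Hence there is a constant vector $z$ with $\E\min\{|Z_J-z|,1\}\le C\eta$. Since $f$ is bounded and Lipschitz, and $\max_k\Pr\{X_{J^c}=k\}\le CQ(1)$, conditioning on the counts in $J$ gives
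\[
\E\big[\,|f(Z_+)-f(Z_{J^c}+z)|\,\I\{X_+=k\}\big]\le C\eta\,Q(1)\qquad\text{for every }k.
\]
After $f(Z_+)$ is replaced by $f(Z_{J^c}+z)$, conditioning on the counts outside $J$ bounds the left side of (\ref{shift}) by
\[
CQ(1)\sum_k\big|\Pr\{X_J=k+\Delta\}-\Pr\{X_J=k\}\big|\le CQ(1)\sum_\ell\frac{|\Delta_\ell|}{\sqrt{n_\ell p_J}}\le C\eta\,Q(1),
\]
where we have used the unimodality of the Poisson law. This proves (\ref{shift}).

Let $w_\ell=\max\{1,\gamma\sqrt{n_\ell q}\}$. Fix a smooth function $\chi:\R\to[0,1]$ which is one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define
\[
\xi_i=\Big(\frac{X_{i1}}{w_1},\ldots,\frac{X_{is}}{w_s},Z_i\Big),\qquad
F(x,z)=f(z)\prod_\ell\chi\Big(x_\ell-\frac{n_\ell}{w_\ell}\Big),\qquad
\Omega=\sum_{\Delta\in\Z^s}\prod_\ell\chi\Big(\frac{\Delta_\ell}{w_\ell}\Big).
\]
Then $\Omega\ge c\gamma^s/Q(q)$. Every $\Delta$ contributing to $\Omega$ is covered by (\ref{shift}). Averaging over $\Delta$ gives
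\begin{equation}\label{smooth}
\big|\Pr\{X_+=\mathbf n\}\,\Phi(\theta)-\Omega^{-1}\E_\theta F(\xi_+)\big|\le C\eta\,Q(1)
\end{equation}
for $\theta^*$ and its matches in $\Theta$.

\subsection{Completion of the Proof}

At $\theta^*$, we have $\sum_{i\in L}D(\xi_i)\le\Lambda_1+\sum_\ell n_\ell q/w_\ell^2\le\Lambda$, where $\Lambda=\Lambda_1+s/\gamma^2$. Let $b=\eta^{-1/2}$ and $\alpha=\eta(\gamma/b)^s$. Both $\Lambda$ and $1/\alpha$ are bounded by powers of $1/\eta$. Add to our plan the restrictions and signatures which Lemma \ref{approx} supplies for the coordinates in $L$. Given the counts in $H$, the conditional expectations of $F(\xi_+)$ under $\theta^*$ and under a match $\theta'$ then differ by at most $C\alpha$. We claim that
\begin{equation}\label{last}
\Omega^{-1}\big|\E_{\theta^*}F(\xi_+)-\E_{\theta'}F(\xi_+)\big|\le C\eta\,Q(1).
\end{equation}

If $q\ge\frac12$, this follows from $\Omega^{-1}\le C\gamma^{-s}Q(1)$. Suppose that $q<\frac12$, so that $\max_k\Pr\{X_H=k\}\le CQ(1)$. Let $\mathcal A$ be the event that $|n_\ell-X_{H\ell}-n_\ell q|\le2b\sqrt{1+n_\ell q}$ for all $\ell$. Counting lattice points gives $\Pr\{\mathcal A\}\le Cb^sQ(1)/Q(q)$. Hence the contribution of $\mathcal A$ to the left side of (\ref{last}) is at most $C\alpha(b/\gamma)^sQ(1)=C\eta\,Q(1)$.

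Outside $\mathcal A$, the value $F(\xi_+)$ vanishes unless $|X_{L\ell}-n_\ell q|>b\sqrt{1+n_\ell q}$ for some $\ell$. By Chebyshev's inequality, this has probability at most $s/b^2=s\eta$. Given the counts in $L$, the conditional expectation of $\Omega^{-1}F(\xi_+)$ is at most $C\max_k\Pr\{X_H=k\}\le CQ(1)$. So the complement of $\mathcal A$ contributes at most $C\eta\,Q(1)$ under either point. This proves (\ref{last}).

Combining (\ref{pois}), (\ref{smooth}) and (\ref{last}), we get $|\Phi(\theta')-\Phi(\theta^*)|\le C\eta$. In view of (\ref{sand}), the theorem is proved.

\subsection{Proof of Corollary \ref{cont}}

Replace $M$ by a multiple which is at least $2\kappa\sum_\ell n_\ell/\eta$. Given $p$ in the simplex, suppose that $m$ of the numbers $Mp_i$ are not integers. If $m>0$, their fractional parts sum to an integer $a$ with $0<a<m$. Replace each of these fractional parts by $a/m$, rounded up or down to a multiple of $1/\kappa$ so as to preserve the sum. The new fractional parts lie in $[1/\kappa,1-1/\kappa]$. The resulting point lies on the grid of mesh $1/(\kappa M)$ and has the same tables as $p$. The two laws of the data differ by at most $\eta/2$ in total variation. It remains to apply Theorem \ref{main} on this grid with accuracy $\eta/2$.

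\section{Proof of Theorem \ref{hard}}\label{pfhard}

Consider a graph with $k$ classes of vertices, each numbered $1,\ldots,m$, and with at least one edge between any two classes. Deciding whether there is a clique with one vertex in each class is NP-hard. Under the exponential time hypothesis, it cannot be done in time $h(k)m^{o(k)}$ \cite{CHKX}.

In Model I, introduce a stratum for each class $i$, whose parameter is a vertex $v_i$. Introduce also a stratum for each pair $\{i,j\}$, whose parameter is an edge with endpoints $a_{ij}$ in class $i$ and $a_{ji}$ in class $j$. Number the triples $(i,j,e)$ with $i\ne j$ and $e=\pm1$ by $\nu=1,\ldots,\bar\nu$, where $\bar\nu=2k(k-1)$. Let $B=2m+1$ and $\rho=1/(64\bar\nu^3)$. For each triple $\nu=(i,j,e)$, stratum $i$ takes the value $\nu B+ev_i$ with probability $\rho$, and stratum $\{i,j\}$ takes the value $-\nu B-ea_{ij}$ with probability $\rho$. With the remaining probability a stratum takes the value zero. Let $E$ be the event that the sum of all the values is nonnegative.

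If at most two values are nonzero, whether $E$ occurs depends on the parameter only when the two values come from the same triple. In that case $E$ occurs if and only if $e(v_i-a_{ij})\ge0$. This holds for both signs $e$ if $v_i=a_{ij}$, and for exactly one sign otherwise. Each such outcome has the same probability $\rho'\ge\rho^2/2$. Three or more nonzero values have probability at most $(2\bar\nu\rho)^3=\rho^2/8$. Therefore,
\[
0\le\Pr\{E\mid\theta\}-\big(\Psi_0-\rho'\,\#\{(i,j):v_i\ne a_{ij}\}\big)\le\rho^2/8,
\]
where $\Psi_0$ depends only on $k$ and is easily computed. Thus $\Psi^*\ge\Psi_0$ if there is a clique, and $\Psi^*\le\Psi_0-3\rho^2/8$ otherwise. The accuracy $\eta=\rho^2/32$, which is of order $k^{-12}$, distinguishes the two cases. The size $N$ is polynomial in $m$ and $k$.

To pass to Model II, represent each stratum by a category, give these categories equal probabilities with total at most $\eta/2$, and give the remaining probability to a category with $t_i=0$. Their counts are within $\eta/2$ of independent Poisson counts in total variation. A law with $b$ values is within $Cb/\sqrt\lambda$ of the law of a function of a Poisson count of mean $\lambda$. A polynomially large sample therefore reproduces $\Pr\{E\mid\theta\}$ within $\eta$, with $\theta_i$ selecting the function. This proves (I).

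For (II), let the data be constant and $\Theta_i=\{0,1\}$. Given a Boolean formula in conjunctive normal form, let $T_j$ count the true literals in clause $j$. Given a subset-sum instance $\sum_ia_i\theta_i=b$, let $T_1=\sum_ia_i\theta_i-b+1$ and $T_2=b-\sum_ia_i\theta_i+1$. In both cases, take $E$ to be the event that every $T_j$ is positive. Then $\Psi^*$ is one if the instance is solvable and zero otherwise.

\section{Proof of Theorem \ref{finite}}\label{pffinite}

A set $J$ of nonnegative integer vectors is called M-convex if, whenever $x,y\in J$ and $x_i>y_i$, there is $j$ with $x_j<y_j$ such that moving one unit of $x$ from coordinate $i$ to coordinate $j$ gives an element of $J$. Br\"and\'en and Huh \cite[Theorems 2.30 and 3.10]{BH} prove that, for such a set, $\sum_{x\in J}\prod_ip_i^{x_i}/x_i!$ is log-concave on the positive orthant. The set $\{x:x_i\in W_i,\ \sum_ix_i=n\}$ is M-convex, since any $j$ with $x_j<y_j$ will do. This proves (I), by continuity on the boundary.

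Every value of (\ref{vertex}) with $e$ feasible at $p$ is a limit of $P$ along a segment ending at $p$. It is therefore at least $\inf P$. Conversely, fix $p'$. For each $i$, take the point $p_i'$ if it belongs to $\mathcal E_i$, and otherwise the closed interval between its two neighbors in $\mathcal E_i$. The product of these sets meets the simplex in a polytope containing $p'$. By (I), the probability with the fixed windows $W_i(p_i')$ attains its minimum over this polytope at a vertex $p$. At most one coordinate of a vertex fails to belong to the corresponding $\mathcal E_i$. If $e$ is the sign vector of $p'-p$, then $W_i(p_i,e_i)=W_i(p_i')$ for all $i$. Hence (\ref{vertex}) is at most $P(p')$, which proves (II).

\section{Proof of Theorem \ref{simul}}\label{pfsimul}

By Theorem \ref{finite} and its proof, it suffices to minimize (\ref{vertex}) over points $p$ on the grid of mesh $1/M$ and feasible sign vectors. Put $\theta_i=(p_i,e_i)$, omitting $(0,-1)$ and $(1,1)$. Feasibility then says that the numbers of positive and of negative signs are both zero or both positive. This is a constraint of the type handled by Lemma \ref{dp}. For sampling without replacement, take $e=0$.

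The counts have the law of independent variables $X_i^\circ$ conditioned on $X_+^\circ=n$. Here $X_i^\circ$ is Poisson with mean $np_i$ or, without replacement, binomial with parameters $Mp_i$ and $n/M$. In both cases, the law of $X_+^\circ$ does not depend on $p$ and has a mode at $n$. Let $w_i=\Pr\{X_i^\circ\in W_i(p_i,e_i)\}$. If a minimizing point $\theta^*$ has some $w_i=0$, the plan which fixes that coordinate finds a point of coverage zero. So assume that all $w_i$ are positive, and let $Y_i$ be $X_i^\circ$ conditioned to lie in its window. It is log-concave, with mean $\mu_i$, variance $\sigma_i^2$ and characteristic function $\varphi_i$. The quantity (\ref{vertex}) equals
\begin{equation}\label{cov}
\Pi\cdot\Pr\{Y_+=n\},\qquad\text{where}\quad\Pi=\frac{\prod_iw_i}{\Pr\{X_+^\circ=n\}} .
\end{equation}
Let $\sigma^2=\sum_i\sigma_i^2$. For every $x$, we have $\Pi\cdot\Pr\{Y_+=x\}\le\Pr\{X_+^\circ=x\}/\Pr\{X_+^\circ=n\}\le1$. Chebyshev's inequality gives $\max_x\Pr\{Y_+=x\}\ge c/(1+\sigma)$. Hence
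\begin{equation}\label{Pi}
\Pi\le C(1+\sigma)\le N^C .
\end{equation}

Let $k=\lceil C_1\ln(1/\eta)\rceil$, where $C_1$ is a large constant. If $\kappa\le k$, we search exhaustively. Otherwise, number the categories so that $\sigma_1\ge\sigma_2\ge\cdots$ at $\theta^*$. The plan fixes the first $k$ coordinates. For the others, it allows the values with $w_i>0$ and $\sigma_i\le\sigma_k$. Put $t_0=\min\{\pi,c_1/(2\sigma_k)\}$ and $h_i(z)=\ln\E e^{\ii z(Y_i-\mu_i)}$. The signature consists of $\ln w_i$, $\mu_i$, $\sigma_i^2$, and the Taylor coefficients of $z\mapsto h_i(t_0z)$ up to order $k$. By Lemma \ref{lc} and Cauchy's estimate, the coefficient of order $j$ is at most $C\sigma_i^2t_0^22^{-j}$ in modulus. All entries are bounded by $N^C$, so the number of plans and the total running time are at most $N^{Ck}$.

Let $\theta'$ match $\theta^*$, and put $V=\sum_{i>k}\sigma_i^2$ at $\theta^*$. We compare the two values of $\Pr\{Y_+=n\}$ by Fourier inversion. Below, $o$ denotes an error which can be made smaller than any fixed power of $1/N$ by the choice of $C_0$.

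For $|t|\le t_0$, the Taylor remainder of $h_i(t)$ is at most $C2^{-k}\sigma_i^2t^2$. By Lemma \ref{lc}, the two products $\prod_{i>k}\varphi_i(t)$ have modulus at most $Ce^{-cVt^2}$. Since $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$, they differ by at most $C2^{-k}Vt^2e^{-cVt^2}+o$. The common factor $\prod_{i\le k}\varphi_i(t)$ has modulus at most $\min\{1,C/(\sigma_1|t|)\}$. The integral of the difference of the full products over this range is therefore at most
\begin{equation}\label{low}
Ce^{-ck}\min\{1,\sigma_1^{-1},V^{-1/2}\}+o .
\end{equation}

The range $t_0<|t|\le\pi$ is present only if $\sigma_k>c_1/(2\pi)$. Apply the second bound of Lemma \ref{lc}(I) to $\varphi_1$ and $\varphi_2$, and the first bound to all other factors. Each of the two full products then has modulus at most
\[
\frac{C\,e^{-ck}\,e^{-cV/\sigma_k^2}}{\sigma_1\sigma_kt^2}.
\]
The integral of this over the range is at most $Ce^{-ck}e^{-cV/\sigma_k^2}/\sigma_1$, which is again bounded as in (\ref{low}).

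Since $\sigma^2\le k\sigma_1^2+V$, the two values of $\Pr\{Y_+=n\}$ differ by at most $C\sqrt k\,e^{-ck}/(1+\sigma)+o$. The two values of $\Pi$ have ratio $1+o$. By (\ref{cov}) and (\ref{Pi}), the two coverage probabilities differ by at most $C\sqrt k\,e^{-ck}+o\le\eta$. This completes the proof.

\section{Proof of Corollary \ref{few}}\label{pffew}

Take the plan constructed for an optimal point $\theta^*$. Its free coordinates have the same allowed values and the same signatures. Use the rounded and extended signatures of Lemma \ref{dp}, and append the entry $1$. If they have length $m$, then sums of at most $\kappa$ of them take at most $N^{Cm}$ values.

Among the allowed points with the same total signature as $\theta^*$, choose one whose vector of multiplicities of free values is lexicographically largest. This point belongs to $\Theta$ and matches $\theta^*$. Following Eisenbrand and Shmonin \cite{ES}, suppose that it uses $j$ distinct free values and that $2^j>N^{Cm}$. Then two different subsets of these values have equal signature sums. After their intersection is removed, they are disjoint and have the same positive cardinality. One copy of either subset can be exchanged for the other, and one of the two exchanges increases the multiplicity vector lexicographically. This is a contradiction, so $j\le Cm\ln N$. Adding the fixed coordinates gives the stated bounds.

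\end{document}
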